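# A Short Proof of the Limiting Slopes for Experimental Design with Generalized Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian designs are often calibrated by simulating posterior summaries at many sample sizes. Hagar and McGree (2026) reduce this to two sample sizes for designs based on generalized posteriors. Their main theorem states that the logits of large-sample proxies for posterior, interim predictive, and final predictive probabilities have constant limiting slopes. We give a short proof of that theorem. An elementary identity expresses each proxy through single normal tails, whose decay rates combine by addition and by taking minima. One calculation then covers all three summaries, every interval hypothesis, and every position of the true parameter. The only fact needed about the normal distribution is the classical bound on Mills' ratio, which we also prove.

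## 1 Introduction

A Bayesian decision procedure must often meet frequentist requirements on power and the type I error rate. These quantities are usually estimated by repeating the experiment in simulation (Wang and Gelfand, 2002). The cost is high when predictive probabilities drive the decisions, because each repetition contains a further simulation. It is therefore useful to know how posterior summaries change with the sample size.

Hagar and Stevens (2025) showed that the logit of a normal proxy for a posterior probability has a constant limiting derivative in the sample size. Hagar, Golchi and Klein (2025) extended this to group sequential designs and posterior predictive probabilities. Hagar and McGree (2026), henceforth HM, treat generalized posteriors and add the interim predictive probabilities that arise with censored outcomes. Their Theorem 1 is the subject of this note.

The closest earlier arguments are the proofs in those papers. As we recall it, the proof of Hagar and Stevens differentiates the logit as a whole and splits according to whether the parameter lies inside, outside, or on the boundary of the hypothesized interval. It then applies L'Hôpital's rule to the resulting quotients and splits again according to which endpoint is nearer. HM give their proof in an online supplement that we were unable to consult, so we work from the definitions and statements in their main text.

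In this note, we differentiate only a single normal tail. Two rules for combining decay rates then give the limit in one formula, with no indeterminate quotients and no separate arguments for the position of the parameter. The ingredients are classical. The tail bound is due to Gordon (1941), and the rule for sums is a differentiated version of the principle of the largest term (Dembo and Zeitouni, 1998, Lemma 1.2.15). Our contribution is to arrange the problem so that these ingredients suffice. None of HM's lemmas is invoked.

Section 2 sets out the notation. Section 3 constructs the proxies and states two lemmas and the theorem, and Section 4 closes with a discussion. The proofs are in Appendices A to C, with the substance of the argument in Appendix B.

## 2 Posterior Summaries from Generalized Posteriors

A generalized posterior for a scalar $\theta$ is proportional to $\pi(\theta)\exp\{-\omega\sum_i\rho(X_i,\theta)\}$, where $\pi$ is a prior, $\rho$ is a loss function, and $\omega>0$ is a learning rate (Bissiri, Holmes and Walker, 2016). We fix a data-generation process and let $\theta^*$ minimize its expected loss. The hypothesis of interest is $H_1:\theta\in(\delta_L,\delta_U)$, where $-\infty\le\delta_L<\delta_U\le\infty$. At least one endpoint is finite, since otherwise every summary equals 1 and has no logit.

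The design has $T$ analyses at sample sizes $c_tn$, with constants $c_t$ fixed in advance. Three summaries are available at analysis $t$.

- The *posterior probability* (PP) is the current probability of $H_1$.
- For $t<T$, the *interim predictive probability* (IP) is the predictive probability that PP will reach a threshold $\gamma_t$ once the temporarily censored outcomes are completed.
- For $t<T$, the *final predictive probability* (FP) is the predictive probability that PP will reach $\gamma_T$ at the last analysis.

HM's proxies rest on two normal approximations, one for the posterior at analysis $t$ and one for the vector of M-estimators:

$$
\theta\mid\text{data}\ \sim\ \mathcal N\!\left(\hat\theta_t,\frac{\sigma_t^2}{c_tn}\right),
\qquad
(\hat\theta_1,\dots,\hat\theta_T)\ \sim\ \mathcal N\!\left(\theta^*\mathbf 1_T,\frac{\mathbf V}{n}\right).
\tag{2.1}
$$

Neither $\sigma_t>0$ nor the covariance matrix $\mathbf V$ depends on $n$. A point $\boldsymbol u\in(0,1)^T$ selects the estimates: $\hat\theta_t$ is the $u_t$-quantile of its conditional distribution given the earlier ones. We hold $\boldsymbol u$ fixed and treat $n$ as a real variable. Each proxy is then a deterministic function of $n$, and these are the functions that HM write with a conditioning bar. We omit their index $r$ for the simulation repetition.

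Throughout, $\Phi$ and $\phi$ are the standard normal distribution function and density, $z^+=\max(z,0)$, $z^-=\max(-z,0)$, and $\operatorname{logit}(p)=\log p-\log(1-p)$.

## 3 The Proxies and Their Limiting Slopes

### 3.1 A Common Form for the Proxies

Each proxy is a normal probability

$$
\tau_t(n)=\Pr\left\{\delta_L+\frac{k_L}{\sqrt n}<Y<\delta_U-\frac{k_U}{\sqrt n}\right\},
\qquad Y\sim\mathcal N\big(\hat\theta_t,\,v(n)\big),
\tag{3.1}
$$

for constants $k_L,k_U$ and a variance $v(n)$. For PP, $Y$ is the parameter, so $k_L=k_U=0$ and $v(n)=\sigma_t^2/(c_tn)$.

For IP and FP, $Y$ models the estimate from the completed data. Success requires this estimate to clear each endpoint by a multiple of the posterior standard deviation, which gives the margins in (3.1). Under HM's conditions, the expected number of temporarily censored outcomes is of constant order, and each moves the estimate by order $1/n$. Future stages contribute a standard deviation of order $1/\sqrt n$. Allowing for a covariance between these contributions, the proxy variances are

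$$
v_{\rm IP}(n)=\frac{v_0}{n^2},
\qquad
v_{\rm FP}(n)=\frac{v_1}{n}+\frac{v_2}{n^{3/2}}+\frac{v_3}{n^2},
\qquad v_0,v_1>0.
\tag{3.2}
$$

**Lemma 1.** *For large $n$, each proxy equals $\Phi(U)-\Phi(L)$, where*

$$
\begin{aligned}
\mathrm{PP}:&\quad U=b\sqrt n+g, && L=a\sqrt n+g,\\
\mathrm{IP}:&\quad U=bn+g\sqrt n, && L=an+j\sqrt n,\\
\mathrm{FP}:&\quad U=s_t(n)\,(b\sqrt n+g), && L=s_t(n)\,(a\sqrt n+j).
\end{aligned}
\tag{3.3}
$$

*Here $a=f(\delta_L,\theta^*)$ and $b=f(\delta_U,\theta^*)$, where $f(\delta,\theta^*)$ is a positive multiple of $\delta-\theta^*$. The function $f$ and the finite constants $g,j$ may depend on $t$ and on the summary, but not on $n$. The factor $s_t$ is differentiable, with*

$$
s_t(n)\to1\qquad\text{and}\qquad n\,s_t'(n)\to0.
\tag{3.4}
$$

Appendix A contains the proof, which is a substitution. The expressions in (3.3) are exactly those through which HM state their theorem. The construction (3.1)–(3.2) is our own route to them. We prove the theorem for arbitrary values of the constants in (3.3), so nothing depends on matching our constants to theirs.

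HM's main text records only that $s_t(n)=1+O(n^{-1/2})$. Making the derivative property in (3.4) explicit loses no generality: Appendix C.2 shows that it is a consequence of part (c) of their theorem.

### 3.2 The Logit of a Normal Interval Probability

The next lemma contains all of the analysis. It uses only the leading behaviour of the endpoints, so it does not distinguish between the rows of (3.3).

**Lemma 2.** *Let $L$ and $U$ be differentiable functions of $m$ such that, as $m\to\infty$,*

$$
2\sqrt m\,L'(m)\to a,\qquad 2\sqrt m\,U'(m)\to b,\qquad a<b.
$$

*The limits are finite, except that we allow either $L\equiv a=-\infty$ or $U\equiv b=\infty$. Then*

$$
\lim_{m\to\infty}\frac{d}{dm}\operatorname{logit}\{\Phi(U)-\Phi(L)\}
=\frac{\min(a^-,b^+)^2-(a^+)^2-(b^-)^2}{2}.
\tag{3.5}
$$

The proof, in Appendix B, starts from two identities for $\tau=\Phi(U)-\Phi(L)$:

$$
1-\tau=\Phi(L)+\Phi(-U),
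\qquad
\tau=\Phi(U)\Phi(-L)-\Phi(-U)\Phi(L).
\tag{3.6}
$$

Both follow from $\Phi(-z)=1-\Phi(z)$. The second is what removes the case analysis. The terms $\Phi(U)$ and $\Phi(L)$ may decay at the same exponential rate, and then the rate of their difference cannot be read off. In (3.6), the subtracted product decays strictly faster than the first product whenever $a<b$.

### 3.3 Implications for the Three Summaries

We can now state HM's theorem.

**Theorem 1** (Hagar and McGree, 2026). *Let the proxies have the forms in Lemma 1, with any values of the constants, and let $\Delta=0.5-\mathbb I\{\theta^*\notin(\delta_L,\delta_U)\}$. For $t\le T$ in (a), and $t<T$ in (b) and (c),*

$$
\begin{aligned}
\text{(a)}\quad&\lim_{n\to\infty}\frac{d}{dn}\operatorname{logit}\tau_{{\rm PP},t}(n)
=\Delta\min\{f_{{\rm PP},t}(\delta_U,\theta^*)^2,\ f_{{\rm PP},t}(\delta_L,\theta^*)^2\},\\[4pt]
\text{(b)}\quad&\lim_{n\to\infty}\frac{d}{d(n^2)}\operatorname{logit}\tau_{{\rm IP},t}(n)
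=\Delta\min\{f_{{\rm IP},t}(\delta_U,\theta^*)^2,\ f_{{\rm IP},t}(\delta_L,\theta^*)^2\},\\[4pt]
\text{(c)}\quad&\lim_{n\to\infty}\frac{d}{dn}\operatorname{logit}\tau_{{\rm FP},t}(n)
=\Delta\min\{f_{{\rm FP},t}(\delta_U,\theta^*)^2,\ f_{{\rm FP},t}(\delta_L,\theta^*)^2\}.
\end{aligned}
$$

Appendix C.1 obtains the theorem from Lemma 2 by taking $m=n$ or $m=n^2$. One-sided hypotheses are included, as are parameters at an endpoint or at the midpoint of the interval. The point $\boldsymbol u$ enters only through $g$ and $j$, which do not affect the limits in Lemma 2. This is why all repetitions from one data-generation process share a limiting slope, the property that HM use to interpolate between two sample sizes.

## 4 Discussion

The three parts of Theorem 1 are one statement on different scales. In each, $m$ is proportional to the leading term of the precision $1/v(n)$. This accounts for the appearance of $n^2$ with interim predictive probabilities.

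Lemma 2 also shows how far the proxies can be altered. Adding any term with derivative $o(m^{-1/2})$ to $L$ or $U$ leaves the limit unchanged. For instance, a bias equal to a constant times $1/n$ in the mean of $Y$ has no effect on any of the slopes.

As in HM, the theorem concerns the proxies. Their accuracy for the true sampling distribution at a given sample size is a separate question, which HM study by simulation.

## Appendix A: Proof of Lemma 1

Let $\mathbf C$ be the lower triangular Cholesky factor of $\mathbf V$, and put $z_t=\Phi^{-1}(u_t)$. Given the earlier estimates, the $t$th estimator in (2.1) is normal with mean $\theta^*+n^{-1/2}\sum_{i<t}C_{ti}z_i$ and standard deviation $n^{-1/2}C_{tt}$. Its $u_t$-quantile is $\hat\theta_t=\theta^*+w_t/\sqrt n$, where $w_t=\sum_{i\le t}C_{ti}z_i$ does not depend on $n$. Standardizing $Y$ in (3.1) gives

$$
U=\frac{\delta_U-\theta^*-(w_t+k_U)/\sqrt n}{\sqrt{v(n)}},
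\qquad
L=\frac{\delta_L-\theta^*-(w_t-k_L)/\sqrt n}{\sqrt{v(n)}}.
$$

For PP, IP, and FP respectively, $1/\sqrt{v(n)}$ equals $\sqrt{c_tn}/\sigma_t$, $\ n/\sqrt{v_0}$, and $s_t(n)\sqrt{n/v_1}$. Here

$$
s_t(n)=h(n^{-1/2}),\qquad h(x)=\left(1+\frac{v_2}{v_1}x+\frac{v_3}{v_1}x^2\right)^{-1/2}.
$$

This gives (3.3). Since $h$ is smooth near 0 and $h(0)=1$, we have $s_t(n)=1+O(n^{-1/2})$ and $n\,s_t'(n)=-\tfrac12n^{-1/2}h'(n^{-1/2})\to0$. $\square$

## Appendix B: Proof of Lemma 2

Say that a differentiable, eventually positive function $F(m)$ has *rate* $\lambda\in\mathbb R$ if $(\log F)'\to-\lambda$.

**Combining rates.** Let $F$ and $G$ have rates $\lambda\le\mu$. Clearly $FG$ has rate $\lambda+\mu$. Also, $F+G$ has rate $\lambda$, and so does $F-G$ if $\lambda<\mu$. To see this, put $H=G/F$ and write

$$
\{\log(F\pm G)\}'=(\log F)'\pm\frac{H}{1\pm H}\,(\log H)',
\qquad (\log H)'\to\lambda-\mu.
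$$

The last term tends to 0. Indeed, $H\to0$ if $\lambda<\mu$, while for a sum with $\lambda=\mu$ we have $H/(1+H)\le1$ and $(\log H)'\to0$.

**The rate of one tail.** For $x>0$,

$$
x\,\Phi(-x)\le\int_x^\infty y\,\phi(y)\,dy=\phi(x)=x\int_x^\infty(1+y^{-2})\,\phi(y)\,dy\le(x+x^{-1})\,\Phi(-x).
$$

These are Gordon's inequalities. As $\phi/\Phi$ is bounded on $[-1,\infty)$, they give

$$
\phi(z)/\Phi(z)=z^-+O(1)\quad\text{uniformly in }z\in\mathbb R.
\tag{B.1}
$$

Suppose that $2\sqrt m\,Z'(m)\to c\in\mathbb R$. Then $Z/\sqrt m\to c$ by the mean value theorem, so

$$
\{\log\Phi(Z)\}'=\frac{Z^-+O(1)}{\sqrt m}\cdot\sqrt m\,Z'\ \longrightarrow\ \frac{c^-c}{2}=-\frac{(c^-)^2}{2}.
$$

Thus $\Phi(Z)$ has rate $(c^-)^2/2$. Replacing $Z$ by $-Z$ shows that $\Phi(-Z)$ has rate $(c^+)^2/2$.

**Conclusion.** By the first identity in (3.6), $1-\tau$ has rate $\min(a^-,b^+)^2/2$. The two products in the second identity have rates

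$$
\frac{(a^+)^2+(b^-)^2}{2}\qquad\text{and}\qquad\frac{(a^-)^2+(b^+)^2}{2}.
$$

The second rate exceeds the first by $(b|b|-a|a|)/2>0$, so $\tau$ has the first rate. If an endpoint is infinite, the subtracted product and one summand of $1-\tau$ vanish identically, and the same two formulas hold. The derivative of $\log\tau-\log(1-\tau)$ therefore tends to the rate of $1-\tau$ minus the rate of $\tau$, which is (3.5). $\square$

## Appendix C: The Limiting Slopes

### C.1 Proof of Theorem 1

Take $m=n$ for PP and FP, and $m=n^2$ for IP. In the three rows of (3.3), $2\sqrt m\,dU/dm$ equals

$$
b,\qquad b+\frac{g}{2\sqrt n},\qquad s_t(n)\,b+2n\,s_t'(n)\left(b+\frac g{\sqrt n}\right),
$$

respectively. Each tends to $b$, and likewise $2\sqrt m\,dL/dm\to a$. An infinite $\delta_L$ or $\delta_U$ gives an identically infinite $L$ or $U$. Since $a<b$, Lemma 2 applies.

It remains to read off (3.5). If $\theta^*\in(\delta_L,\delta_U)$, then $a<0<b$ and (3.5) equals $\min(a^2,b^2)/2$. Otherwise $0\le a<b$ or $a<b\le0$, and it equals $-\min(a^2,b^2)/2$. The limit is therefore $\Delta\min(a^2,b^2)$. $\square$

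### C.2 The Scale Factor

This remark is not needed for the proof. It confirms that (3.4) does not weaken the theorem.

Let $s_t$ be any differentiable function tending to 1. The factor describes the predictive variance and does not involve the hypothesis, so we may apply part (c) with $\delta_L=-\infty$ and a finite $\delta_U\ne\theta^*$. Then $\tau=\Phi(U)$, and (B.1) gives

$$
\frac{d}{dn}\operatorname{logit}\tau=\{|U|+O(1)\}\,U'
=\{|b|+o(1)\}\left\{\frac{b\,s_t(n)}{2}+\left(b+\frac g{\sqrt n}\right)n\,s_t'(n)\right\}.
$$

Since $b\neq0$, this tends to the value $b|b|/2$ asserted in (c) if and only if $n\,s_t'(n)\to0$. Hence every scale factor for which HM's theorem holds satisfies (3.4) and is covered by our proof. The order bound alone would not be enough for any proof, as $s_t(n)=1+n^{-1/2}\sin n$ shows.
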